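# Comparison-based algorithms: the smooth transformations that make them optimal, four obstructions, and a dichotomy on the sphere function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelly, Ruette and Teytaud proved that comparison-based algorithms are worst-case optimal, among deterministic algorithms, on every family of fitness functions that is stable under all smooth increasing transformations. We determine how far this hypothesis can be weakened. Let $T$ be any set of increasing $C^2$ maps, and consider the families of bounded fitnesses that are stable under $T$ and under increasing affine maps. Optimality holds for all these families if and only if $T$ is not contained in one of four classes: convex maps, concave maps, maps that expand cross-ratios, and maps that contract them. Thus $t\mapsto t^3$ alone is enough, whereas $\exp$, $\tanh$ and $\arctan$ together are not. Each class has a stable family on which seven exact evaluations reach any prescribed precision, while no fixed number of ranked evaluations does. For the sphere function in dimension $d\ge2$, with optimum in the unit ball, every $T$ obeys a dichotomy: either $d+9$ exact evaluations reach any prescribed precision, or every deterministic algorithm with $N$ evaluations has worst-case error at least $(N!)^{-1/d}$.

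## 1 Introduction

Many evolutionary algorithms rank the points they have evaluated and then discard the fitness values. This limits their speed [14], but makes them insensitive to the scale on which fitness is measured. Gelly, Ruette and Teytaud [4, 5] turned this insensitivity into an optimality theorem. They show that:

- on a family of fitnesses stable under all increasing transformations, any precision guaranteed by a deterministic algorithm is also guaranteed by a comparison-based one with the same number of evaluations;
- stability under all increasing $C^\infty$ transformations is sufficient;
- under a Bayesian prior, with the worst case taken over transformations, the best estimate of the optimum depends only on the ranking.

The hypothesis is much stronger than the example that motivates it in [4], where $\|x\|^2$ is replaced by $\sqrt{\|x\|}$. One may want robustness only to changes of units, powers, logarithms or saturating sensors, applied in an unknown order. Is it still optimal to discard the values? We answer this for every set of increasing $C^2$ transformations, with affine changes of units always allowed.

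Later work includes ranking-based black-box complexity [3], guarantees that hold under all monotone transformations [7], and bounds for comparison oracles [12, 13]. Closer to our question, Gravin, Sun and Tang [8] ask how large a finite set of values must be for comparisons to be nearly optimal in online problems. We know of no earlier necessary and sufficient condition on the transformations in the theorem of [4].

The positive part of our answer is an interpolation theorem for semigroups of increasing maps. Several earlier results are related to it. Loewner [11] studied semigroups containing the projective maps through their infinitesimal generators. Alper [1] classified the homogeneous groups of changes of scale whose elements are determined by a bounded number of points. Giblin and Markovic [6] classified the continuously transitive groups of the circle. Approximation of increasing functions by composed flows appears in [10]. Here neither inverses nor flows are given, and interpolation must be exact. The negative part uses cross-ratio inequalities in the manner of the Koebe principle of one-dimensional dynamics [2].

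Section 2 proves the classification, and shows that a weaker condition suffices for the Bayesian criterion on polynomially parametrized families. Section 3 treats the sphere function and the usual transformations.

## 2 A sharp robustness result for comparison-based methods

The four classes are defined in 2.1. We prove optimality outside them in 2.2, and its failure inside them in 2.3. The Bayesian criterion is studied in 2.4.

**Notations.** Increasing means strictly increasing, and affine means $t\mapsto at+b$ with $a>0$. A *transformation* is an increasing $C^2$ map from an open interval to $\mathbb R$. Its derivative may vanish.

For a set $T$ of transformations, $\langle T\rangle$ is the set of finite compositions of members of $T$ and affine maps, each on its natural domain. This domain is an open interval, and we discard compositions for which it is empty. We write $\overline{\langle T\rangle}$ for the set of increasing homeomorphisms of $\mathbb R$ that are, on every compact interval, uniform limits of members of $\langle T\rangle$ defined there. Maps act coordinatewise on $\Delta_n=\{z\in\mathbb R^n: z_1<\dots<z_n\}$.

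A *fitness* is a function $f:D\to\mathbb R$, with $D\subset\mathbb R^d$, that has a unique global minimizer. A family $F$ of fitnesses on $D$ is *$T$-stable* if $g\circ f\in F$ whenever $f\in F$ and $g$ is an affine map or a member of $T$ defined on $f(D)$. The same then holds for all $g\in\langle T\rangle$ defined on $f(D)$.

Algorithms are deterministic and read exact values, as in [4]. An algorithm chooses $x_1,\dots,x_N\in D$ adaptively and then outputs $\hat x\in D$. Its *error* on $F$ is $\sup_{f\in F}\|\hat x-\arg\min f\|$. It is *comparison-based* if it uses only the signs of the differences $f(x_i)-f(x_j)$. The $n$-th value has at most $2n-1$ possible positions among the earlier ones, so a comparison-based algorithm has at most
$$L_N=1\cdot3\cdots(2N-1)$$
different runs.

Two tools will turn approximations into equalities.

**(PM)** *The Poincaré–Miranda theorem* [9]. Let $\Phi:\prod_{j\le k}[a_j,b_j]\to\mathbb R^k$ be continuous. If each $\Phi_j$ is positive on one of the faces $t_j=a_j$, $t_j=b_j$ and negative on the other, then $\Phi$ has a zero.

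**(R)** Let $W_t$ be a composition, of fixed length, of fixed members of $\overline{\langle T\rangle}$ and of affine maps that depend continuously on a parameter $t$ in a compact box. On any compact interval, $W_t$ can be approximated, uniformly in $t$, by maps $g_t\in\langle T\rangle$ that depend continuously on $t$. Indeed, replace each fixed factor by an approximation on a large compact interval, and use uniform continuity.

### 2.1 Four classes of transformations

The cross-ratio of $z\in\Delta_4$ is
$$\operatorname{cr}(z)=\frac{(z_3-z_2)(z_4-z_1)}{(z_2-z_1)(z_4-z_3)}.$$
A transformation $g$ is *expanding* if $\operatorname{cr}(g(z))\ge\operatorname{cr}(z)$ for all quadruples in its domain. It is *contracting* if the reverse inequality always holds.

The **four classes** are the convex, the concave, the expanding and the contracting transformations. Each contains the affine maps and is closed under composition.

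Put $M_c(t)=1/(c-t)$ for $t<c$. For $c$ in the domain of $g$, define
$$g^c=M_{g(c)}\circ g\circ M_c^{-1}.$$
This transformation is defined on a half-line $(a,+\infty)$ and tends to $+\infty$ at $+\infty$. Its derivative at $M_c(t)$ is
$$q_c(t)=\frac{g'(t)\,(c-t)^2}{(g(c)-g(t))^2}.\tag{1}$$

**Lemma 1.** *A transformation $g$ is expanding if and only if every $g^c$ is convex, and contracting if and only if every $g^c$ is concave. If $g'$ vanishes somewhere, then $g$ belongs to none of the four classes.*

**Proof:** With $c=z_4$,
$$\operatorname{cr}(z)=\frac{M_c(z_3)-M_c(z_2)}{M_c(z_2)-M_c(z_1)}.$$
An increasing map is convex exactly when it never decreases the ratio of the second gap of a triple to the first. It is concave exactly when it never increases this ratio. This gives the first statement.

An increasing convex or concave transformation has a positive derivative, because its domain is open. If $g'(t)=0$, then both $g$ and $g^c$, for $c>t$, have a critical point. So they are neither convex nor concave. $\square$

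### 2.2 Optimality of comparison-based methods outside the four classes

**Theorem 1.** *Assume that $T$ is not contained in any one of the four classes. Then:*

*a) every increasing homeomorphism of $\mathbb R$ belongs to $\overline{\langle T\rangle}$;*

*b) for all $n$ and all $z,y\in\Delta_n$, some $g\in\langle T\rangle$ satisfies $g(z)=y$;*

*c) for every $T$-stable family $F$ of bounded fitnesses and every algorithm with $N$ evaluations, some comparison-based algorithm with $N$ evaluations has no larger error on $F$.*

*Boundedness is not needed in (c) if all members of $T$ are defined on $\mathbb R$.*

**Proof:** For a set $U$ of transformations and $z,y\in\Delta_n$, write $z\to_U y$ if $y$ is a limit of points $g(z)$ with $g\in\langle U\rangle$. This relation is closed in $y$. It is transitive, because the maps are continuous and their domains are open.

*Step 1: Möbius maps.* Suppose that $U$ has a non-convex member and a non-concave member. We claim that
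$$z\to_U M(z)\quad\text{for every increasing Möbius map }M\text{ with no pole in }[z_1,z_n].\tag{2}$$

After a translation, $z_1=0$. Then $M$ is $t\mapsto t/(1-st)$ followed by an affine map, and $sz_i<1$ for all $i$. The case $s=0$ is trivial.

Otherwise, choose $g\in U$ and a point $b$ at which $g''(b)$ has the sign of $s$. We have $g'(b)>0$, since $g''$ vanishes at every zero of the nonnegative function $g'$. With $\alpha=2sg'(b)/g''(b)>0$, the maps
$$h_k(t)=\frac{g(b+\alpha t/k)-g(b)}{\alpha g'(b)/k}=t+\frac{st^2}{k}+o(1/k)$$
belong to $\langle U\rangle$, and the expansion is uniform on compact sets.

The $k$-th iterate of $h_k$ is therefore an Euler scheme for $\dot t=st^2$ over one unit of time, with an extra error $o(1/k)$ per step. The solution starting at $z_i$ exists over that time because $sz_i<1$. So the iterates converge to $z_i/(1-sz_i)$, which proves (2).

*Step 2: moving the last point alone.* Let $U$ be the set of all maps $g^c$ with $g\in T$. By Lemma 1 and the hypothesis, Step 1 applies both to $T$ and to $U$.

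Applying (2) for $T$ to the two Möbius factors of $g^c$ gives $z\to_T g^c(z)$ whenever $g^c(z)$ is defined. By transitivity,
$$z\to_T u(z)\quad\text{for every }u\in\langle U\rangle\text{ defined at }z.\tag{3}$$
Every such $u$ is defined on an interval unbounded above, and tends to $+\infty$ at $+\infty$.

Let $v\in\Delta_{n-1}$ and $a,b>v_{n-1}$. We claim that
$$(v,a)\to_T(v,b).\tag{4}$$
By (2) for $U$, applied to $M_b\circ M_a^{-1}$, we can choose $u\in\langle U\rangle$ with $u(M_a(v))$ as close as we wish to $M_b(v)$. In particular, we can take its coordinates to be positive.

For $c>a$ close to $a$, the map $M_b^{-1}\circ u\circ M_c$ is then defined at $(v,a)$. By (2) and (3),
$$(v,a)\to_T\Big(M_b^{-1}\big(u(M_c(v))\big),\ b-\frac1{u(1/(c-a))}\Big).$$
As $c$ decreases to $a$, the right side tends to $\big(M_b^{-1}(u(M_a(v))),\,b\big)$. Letting $u(M_a(v))$ tend to $M_b(v)$ proves (4).

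*Step 3: proof of (a).* We show by induction on $n$ that $z\to_T y$ for all $z,y\in\Delta_n$. For $n=1$, use a translation.

For $n>1$, write $z=(v,z_n)$. By induction, choose $g\in\langle T\rangle$ with $g(v)$ close to $(y_1,\dots,y_{n-1})$. Choose $a>z_{n-1}$ in the domain of $g$. By (4),
$$z\to_T(v,a)\to_T(g(v),g(a))\to_T(g(v),y_n).$$
Passing to the limit gives $z\to_T y$.

An increasing map that is close to an increasing homeomorphism on a fine grid of a compact interval is uniformly close to it on that interval. This proves (a).

*Step 4: proof of (b).* Choose increasing homeomorphisms $\psi_0,\dots,\psi_n$ of $\mathbb R$ as follows. The map $\psi_0$ sends $z$ to $y$. For $i\ge1$, the map $\psi_i$ has slope $1$ near $y_i$ and slope $n$ near every other $y_j$.

Let $W_t$ be $\psi_0$ followed by the $n$ maps $\psi_i^{-1}(\psi_i(\cdot)+t_i)$. For small $\delta>0$ and $t\in[-\delta,\delta]^n$,
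$$W_t(z_j)-y_j=t_j+\frac1n\sum_{i\ne j}t_i.$$
This is at least $\delta/n$ when $t_j=\delta$, and at most $-\delta/n$ when $t_j=-\delta$. By (a) and (R), the same signs hold for a continuous family $g_t\in\langle T\rangle$. By (PM), some $t$ satisfies $g_t(z)=y$.

*Step 5: proof of (c).* We use the simulation of [4]. Given an algorithm $Opt$, let $Opt'$ run it on artificial values $y_i$, ordered like the true values $z_i=f(x_i)$. Take $y_1=0$. According to its rank, each later $y_i$ repeats an earlier value, is the midpoint of its two neighbours, or lies one unit beyond the current extreme. Then $Opt'$ is comparison-based.

Fix $f\in F$. Add to the $z_i$ a point below $\inf f$ and a point above $\sup f$, and extend the $y_i$ in the same order. After repetitions are removed, (b) gives $g\in\langle T\rangle$, defined on $f(D)$, with $g(z_i)=y_i$ for all $i$. The two extra points are unnecessary when all maps are defined on $\mathbb R$.

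The run of $Opt'$ on $f$ is thus the run of $Opt$ on $g\circ f$. This function belongs to $F$ and has the same minimizer as $f$. $\square$

### 2.3 An unbounded gap inside each of the four classes

Inside the four classes, five values give bounds on the derivative of the unknown transformation. The underlying fitness levels need only be known roughly.

**Lemma 2.** *Let $Z_1<\dots<Z_5$ be disjoint compact intervals, let $J=[\max Z_2,\min Z_3]$, and let $y\in\Delta_5$. There is a constant $K\ge1$, depending only on these data, with the following property. If $g$ belongs to one of the four classes and $g(z)=y$ for some $z\in\prod_i Z_i$, then*
$$1/K\le g'\le K\quad\text{on }J.$$
*If $g$ is expanding or contracting, then also $|g''/g'|\le K$ on $J$.*

**Proof:** If $g$ is convex or concave, its derivative on $[z_2,z_3]$ lies between the slopes of its chords over $[z_1,z_2]$ and $[z_3,z_4]$. These slopes are positive continuous functions of $z$ on the compact set $\prod_i Z_i$. This gives the first bound.

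If $g$ is expanding or contracting, apply the same argument to $g^{z_5}$. This map is convex or concave, and sends $M_{z_5}(z_i)$ to $M_{y_5}(y_i)$ for $i\le4$. We get positive upper and lower bounds on $q_{z_5}$ over $J$. Since $y_5-y_3\le y_5-g(t)\le y_5-y_2$ on $J$, formula (1) gives such bounds on $g'$.

For the last statement, define $q_c(t)$ by (1) for $t>c$ as well. The reflected map $t\mapsto-g(-t)$ belongs to the same cross-ratio class as $g$. By Lemma 1, applied to $g$ and to its reflection, $q_{z_5}$ and $q_{z_1}$ are monotone on $J$ in opposite directions. So
$$(\log q_c)'(t)=\frac{g''(t)}{g'(t)}-\frac2{c-t}+\frac{2g'(t)}{g(c)-g(t)}$$
is nonnegative for one choice of $c\in\{z_1,z_5\}$ and nonpositive for the other. For both choices, the last two terms are bounded on $J$ in terms of the data. Hence so is $g''/g'$. $\square$

**Theorem 2.** *Let $C$ be one of the four classes. On $D=\mathbb R$, put $f_w(x)=(x-w)e^{-(x-w)^2}$ and*
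$$F=\{g\circ f_w:\ w\in[0,1/10],\ g\in C\text{ defined on }f_w(D)\}.$$
*This is a $C$-stable family of bounded fitnesses. For every $\epsilon>0$, some algorithm with seven evaluations has error at most $\epsilon$ on $F$. Every comparison-based algorithm with $N$ evaluations has error at least $1/(20L_N)$ on $F$.*

**Proof:** The range of $f_w$ is compact, and its unique minimizer is $w-1/\sqrt2$. Stability holds because $C$ is closed under composition.

The minimizers fill an interval of length $1/10$, and a comparison-based algorithm has at most $L_N$ outputs. This proves the lower bound.

For the upper bound, first evaluate at $-0.5,\,-0.3,\,0.3,\,0.5,\,0.7$. The function $f_0$ increases on $[-1/\sqrt2,1/\sqrt2]$. So the five values of $f_w$ lie in known disjoint compact intervals $Z_1<\dots<Z_5$, and $0$ is interior to the corresponding interval $J$. The observed values determine the constant $K$ of Lemma 2.

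Now evaluate at $R$ and $2R$, obtaining $y_6$ and $y_7$. For $R$ larger than an absolute constant, both $f_w(R)$ and $f_w(2R)$ lie in $J$, and
$$\big|\log\big(f_w(R)-f_w(2R)\big)+R^2-\log R-2Rw\big|\le1.$$
Applying $g$ changes the difference of these two values by a factor between $1/K$ and $K$. Therefore
$$\hat w=\frac{\log(y_6-y_7)+R^2-\log R}{2R}\qquad\text{satisfies}\qquad|\hat w-w|\le\frac{1+\log K}{2R}.$$
The algorithm knows $K$ before it chooses $R$, so it can make this bound at most $\epsilon$. It outputs $\hat w-1/\sqrt2$. $\square$

**Corollary: the exact hypothesis.** *For a set $T$ of transformations, the following are equivalent:*

*i) $T$ is not contained in any one of the four classes;*

*ii) conclusion (c) of Theorem 1 holds;*

*iii) for every $T$-stable family of bounded fitnesses and every $N$, there is an $N'$ such that every precision guaranteed with $N$ evaluations is also guaranteed by a comparison-based algorithm with $N'$ evaluations.*

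**Proof:** Theorem 1 shows that (i) implies (ii), and (ii) implies (iii) with $N'=N$. If (i) fails, Theorem 2 contradicts (iii) with $N=7$. $\square$

**Remark.** Randomizing the comparison-based algorithm does not close the gap. For uniform $w$ and each fixed random seed, its probability of reaching precision $\epsilon$ is at most $20\epsilon L_N$.

### 2.4 The Bayesian criterion: one corner is enough

Let $\kappa_\lambda(t)=t$ for $t\le0$ and $\kappa_\lambda(t)=\lambda t$ for $t\ge0$. We say that $T$ *has a corner* if $\kappa_\lambda\in\overline{\langle T\rangle}$ for some positive $\lambda\ne1$.

Every $T$ covered by Theorem 1 has a corner. So does the single convex map $g(t)=t+\log(1+e^t)$, because $g(kt)/k\to\kappa_2(t)$ uniformly. For the following families, this weaker condition makes values useless on average.

**Theorem 3.** *Assume that $T$ has a corner. Let $(f_w)_{w\in\Omega}$, with $\Omega\subset\mathbb R^m$, be bounded fitnesses on $D$. Assume that the maps $w\mapsto f_w(x)$ are polynomials whose degree is bounded independently of $x$. Let $w$ have an absolutely continuous distribution on $\Omega$.*

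*For every algorithm $Opt$ with $N$ evaluations and every $\eta>0$, there is a comparison-based algorithm $Opt'$ with $N$ evaluations with the following property. For each $w$ outside a set of probability at most $\eta$, there is a $g\in\langle T\rangle$, defined on $f_w(D)$, such that $Opt'$ on $f_w$ and $Opt$ on $g\circ f_w$ visit the same points and give the same output.*

**Proof:** The statement concerns runs, and does not involve minimizers. So we may negate all values and replace each $g$ by $t\mapsto-g(-t)$. This turns $\kappa_\lambda$ into $\lambda\kappa_{1/\lambda}$, and lets us assume that $\lambda>1$.

Call finite data $(z_i,y_i)$ *$B$-steep* if two conditions hold:

- the $z_i$ and the $y_i$ are ordered in the same way, ties included;
- after sorting and removing repetitions, each chord slope between consecutive points is at least $B$ times the previous one.

*Step 1: if $B>\lambda$, then $B$-steep data are interpolated by a member of $\langle T\rangle$.* A single point is interpolated by a translation. Otherwise, let $z,y\in\Delta_n$ be the sorted data, with slopes $\sigma_1,\dots,\sigma_{n-1}$. Since $\sigma_{i+1}>\lambda\sigma_i$, there are integer powers $\mu_i$ of $\lambda$ with
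$$\mu_0<\sigma_1<\mu_1<\dots<\sigma_{n-1}<\mu_{n-1}.$$

Take parameters $t_i\in[z_i,z_{i+1}]$. For $i=n-1,\dots,1$, in this order, apply the map $s\mapsto t_i+\kappa_\lambda(s-t_i)$ exactly $\log_\lambda(\mu_i/\mu_{i-1})$ times. Then multiply by $\mu_0$. The resulting map $W_t$ changes slope from $\mu_{i-1}$ to $\mu_i$ at $t_i$, so
$$W_t(z_{i+1})-W_t(z_i)=\mu_{i-1}(t_i-z_i)+\mu_i(z_{i+1}-t_i).$$
This exceeds $y_{i+1}-y_i$ when $t_i=z_i$, and is smaller when $t_i=z_{i+1}$. By (R) and (PM), some member of $\langle T\rangle$ has exactly the required increments. A translation completes the interpolation.

*Step 2: for $B>1$, any new abscissa can be added to $B$-steep data so that they remain $\sqrt B$-steep.* A repeated abscissa gets the same ordinate as before.

For an abscissa beyond either end, use $B$ times the last slope or $1/B$ times the first. Use slope $1$ if there is no slope yet. In these cases the data even remain $B$-steep.

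For an abscissa inside a chord of slope $\sigma$, choose the ordinate so that the right slope is $\sqrt B$ times the left slope. Their weighted mean is $\sigma$, so both lie in $[\sigma/\sqrt B,\sigma\sqrt B]$. The preceding slope, if any, is at most $\sigma/B$, and the following one is at least $B\sigma$. The claim follows.

*Step 3: differences are known up to a fixed factor.* Fix a norm on the space of polynomials of the allowed degree. There is a $Q\ge1$ such that every polynomial $\ell$ in this space satisfies
$$\|\ell\|/Q\le|\ell(w)|\le Q\|\ell\|\tag{5}$$
with probability at least $1-\eta/(N^2L_N)$.

Otherwise, there would be counterexamples of norm one with $Q\to\infty$. A subsequence would converge to a nonzero polynomial, which is nonzero almost surely. Dominated convergence would then give a contradiction.

Call $w$ *regular* for $x_1,\dots,x_n$ if (5) holds for all the polynomials $\ell_{ij}(w)=f_w(x_i)-f_w(x_j)$. If two regular parameters give the same ranking, their corresponding differences agree up to a factor $Q^2$.

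*Step 4: the simulation.* Put $B_{n+1}=\sqrt{B_n}/Q^4$, with $B_1$ so large that $B_n>\lambda$ for all $n\le N$. The algorithm $Opt'$ runs $Opt$ on artificial values $y_n$, starting with $y_1=0$. It maintains the following invariant: for every $w$ that is regular for $x_1,\dots,x_n$ and gives the observed ranking, the data $(f_w(x_i),y_i)_{i\le n}$ are $B_n$-steep.

After ranking $x_{n+1}$, it selects a parameter $w^\circ$ that is regular for $x_1,\dots,x_{n+1}$ and gives the observed ranking. If there is none, the invariant is vacuous and $y_{n+1}$ is arbitrary.

Otherwise, Step 2 gives a value $y_{n+1}$ that makes the data of $w^\circ$ $\sqrt{B_n}$-steep. For any other regular $w$ with this ranking, ratios of slopes change by a factor of at most $Q^4$. So the invariant is preserved. All choices depend only on the ranking.

The algorithm $Opt'$ has at most $L_N$ runs, each involving at most $N^2$ polynomials. Outside a set of probability at most $\eta$, the parameter $w$ is therefore regular for its own run. Its final data are then $B_N$-steep.

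Extend these data by one point below $\inf f_w$ and one above $\sup f_w$, as in Step 2. They remain $B_N$-steep, and Step 1 provides the required $g$. $\square$

**Corollary.** *Under the assumptions of Theorem 3, with $D$ bounded, consider the criterion*
$$E_w\sup_g\|\hat x(g\circ f_w)-\arg\min f_w\|^2,$$
*where $g$ ranges over the members of $\langle T\rangle$ defined on $f_w(D)$. Its infimum over algorithms with $N$ evaluations equals its infimum over comparison-based ones. The expectation is an upper integral if the integrand is not measurable.*

**Proof:** The output of $Opt'$ does not depend on $g$. By Theorem 3, its criterion exceeds that of $Opt$ by at most $\eta\operatorname{diam}(D)^2$. $\square$

## 3 Applications

### 3.1 A dichotomy on the sphere function

Let $d\ge2$, let $D$ be the closed ball of radius $17$ centred at the origin, and put $f_w(x)=\|x-w\|^2$. Define
$$F_T=\{g\circ f_w:\ \|w\|\le1,\ g\in\langle T\rangle\text{ defined on }f_w(D)\}.$$

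**Theorem 4.** *Let $T$ be any set of transformations.*

*a) If $T$ has a corner, every algorithm with $N$ evaluations has error at least $(N!)^{-1/d}$ on $F_T$.*

*b) If $T$ has no corner, then for every $\epsilon>0$, some algorithm with $d+9$ evaluations has error at most $\epsilon$ on $F_T$.*

*Case (b) holds whenever all members of $T$ are expanding, or all are contracting.*

**Proof of (a):** We combine Theorem 3 with a counting argument as in [14]. Suppose that $Opt$ has error $\epsilon$, and take $w$ uniform in the unit ball. Then $Opt'$ outputs a point within $\epsilon$ of $w$ with probability at least $1-\eta$.

For $w$ outside finitely many hyperplanes, ties occur in the run of $Opt'$ only between identical points. These parameters give at most $N!$ runs. Comparing volumes yields $N!\,\epsilon^d\ge1-\eta$, and $\eta>0$ is arbitrary.

**Proof of (b):** By Theorem 1(a), $T$ lies in one of the four classes. Hence so does $\langle T\rangle$.

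Evaluate at $2e_1,5e_1,11e_1,14e_1,17e_1$, where $(e_i)$ is the standard basis. The values of $f_w$ lie in
$$Z_1=[1,9],\quad Z_2=[16,36],\quad Z_3=[100,144],\quad Z_4=[169,225],\quad Z_5=[256,324].$$
Let $H$ be the set of maps $g\in\langle T\rangle$ that send some $z\in\prod_i Z_i$ to the five observed values. By Lemma 2, $1/K\le g'\le K$ on $J=[36,100]$ for all $g\in H$. We claim that
$$\{\log g':g\in H\}\ \text{ is uniformly equicontinuous on }[42,91].\tag{6}$$

For the two cross-ratio classes, this is the last statement of Lemma 2.

Suppose that the class is the convex one and that (6) fails. Then there are $\gamma>0$, maps $g_k\in H$, and points $s_k<t_k$ converging to a common point $s\in[42,91]$, with $g_k'(t_k)\ge e^\gamma g_k'(s_k)$. By the Arzelà–Ascoli theorem, we may assume that $g_k$ converges uniformly on $J$ to a convex function $h$. Its slopes lie in $[1/K,K]$.

Comparing derivatives with chords on either side of $s$ gives
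$$h'_-(s)\le\liminf g_k'(s_k),\qquad \limsup g_k'(t_k)\le h'_+(s).$$
Thus $\lambda=h'_+(s)/h'_-(s)\ge e^\gamma$. As $r\downarrow0$, the maps
$$t\mapsto\frac{h(s+rt)-h(s)}{r\,h'_-(s)}$$
converge to $\kappa_\lambda$ uniformly on compact sets. Replacing $h$ by $g_k$ in the numerator shows that $\kappa_\lambda\in\overline{\langle T\rangle}$, a contradiction. The concave case is symmetric, and (6) follows.

Write $f=g\circ f_w$ and take $0<\delta\le1/2$. Evaluate at the $d+4$ points
$$8e_1,\quad 8e_1+\delta e_i\ (1\le i\le d),\quad 8e_2,\quad 8e_2+\delta e_1,\quad 8e_2+\delta e_2.$$
At all of them, $f_w$ lies in $[42,91]$. For $i\ge2$, the mean value theorem gives
$$\hat a_i:=-\frac{f(8e_1+\delta e_i)-f(8e_1)}{f(8e_1+\delta e_1)-f(8e_1)}=\frac{g'(s)}{g'(t)}\cdot\frac{w_i-\delta/2}{8-w_1+\delta/2},$$
for some $s,t\in[42,91]$ with $|s-t|\le38\delta$.

By (6), $\hat a_i$ tends to $a_i=w_i/(8-w_1)$ as $\delta\to0$, uniformly in $w$ and in $g\in H$. In the same way, the last three points give an estimate $\hat b$ of $b=w_1/(8-w_2)$. We have $|a_i|,|b|\le1/7$, and
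$$w_1=\frac{8b(1-a_2)}{1-a_2b},\qquad w_i=a_i(8-w_1)\quad(i\ge2).$$

These formulas are uniformly continuous on $[-1/2,1/2]^d$. Substituting the estimates therefore gives error at most $\epsilon$ once $\delta$ is small enough. For fixed $T$ and $d$, the required $\delta$ depends only on $\epsilon$ and on the first five values. This proves (b).

For the two cross-ratio classes, the construction did not use the absence of a corner. By (a), their subsets cannot have one. $\square$

**Remark.** The count $d+9$ is optimal up to the additive constant. Run any algorithm with $N\le d$ evaluations on $f_0$, and choose a unit vector $w$ orthogonal to all $x_i-x_1$. After suitable constants are added, both $f_w$ and $f_{-w}$ agree with $f_0$ at every visited point. So the error is at least $1$.

### 3.2 The usual transformations

For a $C^3$ transformation with $g'>0$, the cross-ratio conditions can be read from the Schwarzian derivative
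$$Sg=\frac{g'''}{g'}-\frac32\Big(\frac{g''}{g'}\Big)^2.$$
Classically, $g$ is expanding if and only if $Sg\le0$ everywhere, and contracting if and only if $Sg\ge0$ everywhere (see [2, Section IV.1]). For a set $T$ of such maps, the hypothesis of Theorem 1 therefore says that **$g''$ takes both signs and $Sg$ takes both signs**, as $g$ and the point vary.

The Schwarzian derivatives of $\exp$, $\tanh$, $\arctan$ and $\sinh$ are respectively $-1/2$, $-2$, $-2/(1+t^2)^2$ and $1-\frac32\tanh^2t$. On $(0,\infty)$, those of $t^\alpha$ and $\log t$ are $(1-\alpha^2)/(2t^2)$ and $1/(2t^2)$. The map $t^3$ on $\mathbb R$ has a critical point, so Lemma 1 applies to it. This gives Table 1.

| $T$ | Comparisons optimal on all stable bounded families | Sphere function, $d\ge2$ |
|---|---|---|
| $\{t^3\}$ on $\mathbb R$, or $\{\sinh\}$ | yes | error $\ge(N!)^{-1/d}$ |
| $\{t^2,\sqrt t\}$, or $\{\exp,\log\}$ | yes | error $\ge(N!)^{-1/d}$ |
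| all convex, or all concave, transformations | no | error $\ge(N!)^{-1/d}$ |
| $\{t^2,\exp,\tanh,\arctan\}$ | no | any precision with $d+9$ evaluations |
| $\{\sqrt t,\log\}$ | no | any precision with $d+9$ evaluations |

**Table 1.** Affine maps and compositions of arbitrary length are always allowed. The maps $t^2$, $\sqrt t$ and $\log t$ are taken on $(0,\infty)$.

In particular, the square roots that motivate the theorem of [4] do not suffice for its conclusion. Square roots together with squares do.

## 4 Conclusion

For increasing $C^2$ transformations combined with affine maps, the scope of the optimality theorem of [4] on bounded fitnesses is now known exactly:

- outside four classes, the theorem holds with no loss, and a single nonlinear map can be enough;
- inside each class, there is a stable family on which the loss from discarding values is unbounded;
- on the sphere function in dimension $d\ge2$, corners decide: with one, values do not improve the robust Bayesian criterion for any absolutely continuous prior, and without one, $d+9$ evaluations reach any prescribed precision.

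The algorithms of Theorems 2 and 4 rely on exact values, and we claim nothing about their behaviour under noise. Two questions remain open here: (i) whether the same four classes describe all continuous increasing transformations, and (ii) whether the existence of a corner for a set of convex maps can be decided by a simple test on their derivatives.
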